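# A Task-Independent Rate-Distortion Theory of Semantic Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless semantic source consists of a hidden state $S$ and an observation $X$. We determine the rate at which the observations must be encoded when the inference task is chosen after encoding and may involve any number of letters jointly. Alphabets are standard Borel, losses are bounded, encoder and decoder share a random seed, and targets are met up to a vanishing additive error. For every family of finite-action or squared-error tasks that may be posed at arbitrary positions, a random choice among memoryless test channels is optimal. In particular, let $R_{\rm reg}(\eta)$ be the least rate at which every bounded function of the state sequence can be estimated within a factor $1/\eta$ of its uncompressed mean-squared error. This rate is given by a single-letter convex program that depends only on $\eta$ and the source. The corresponding rate for all classification tasks lies between $R_{\rm reg}(\eta^2)$ and $R_{\rm reg}(2\eta-\eta^2)$. Every source satisfies $\int_0^1R_{\rm reg}(\eta)\,d\eta\le I(S;X)$, with equality for nonsingular jointly Gaussian sources. Gaussian and binary states are worked out as case studies.

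## I. Introduction

Shannon's theory [1] asks how well a message can be reproduced, whatever it is about. Liu, Zhang and Poor [2] brought meaning into rate-distortion theory by splitting a source into an intrinsic state and an extrinsic observation. Their state-observation rate-distortion function (SORDF) is tied to one task, a per-letter distortion fixed before encoding, and they left aside the question of a task-independent characterization. Yet stored data are often queried in unforeseen ways, and a query may involve many letters: whether two samples have the same label, for example, or which label is in the majority.

This paper gives a task-independent characterization for their memoryless model, with bounded losses and a shared seed. Theorem 1 is a coding theorem for arbitrary families of finite-action or squared-error tasks, of any lengths, posed at arbitrary positions. Theorems 2 and 3 apply it to all regression tasks and all classification tasks on the state sequence. One single-letter curve gives the first rate exactly and bounds the second on both sides. Theorem 4 shows that the area under this curve is at most $I(S;X)$. In particular, rate $I(S;X)/\lambda$ suffices to serve every such regression task within a factor $1/(1-\lambda)$, however many letters the task involves.

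Several lines of work are related. With tasks of length one, the problem is an indirect rate-distortion problem [3], [4] with several constraints. Soltanalian [5] gives a single-letter rate of this kind for the regret of a family of coordinatewise tasks, and [6] studies rate-limited multitask representations in a Gaussian model. Compression for all tasks sharing an invariance is treated in [7], and universality properties of logarithmic loss and of maximal-correlation features in [8], [9]. For longer tasks, the closest results concern random access codes for functions of $k$ out of $n$ bits [10], [11], whose upper and lower bounds differ by constant factors for fixed $k$.

Theorem 4 uses the information bottleneck [12]. That a bottleneck optimum has small conditional maximal correlation is the stability condition of Wu and Fischer [13], a conditional form of an inequality in [14]. Conditional maximal correlation also serves as a constraint in [15], and part (c) of Theorem 4 is in the spirit of the entropy-increment argument of [16]. To our knowledge, the coding theorem for multi-letter tasks, the characterization of the two all-task rates, and the area inequality are new.

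Section II states the problem and Section III proves the four theorems. Sections IV and V evaluate them for the Gaussian and binary sources of [2]. Section VI concludes, and the Appendix gives conditions under which the seed can be removed.

## II. Problem Formulation

Let $(S_i,X_i)$, $i\ge1$, be i.i.d. copies of a pair $(S,X)$ with values in standard Borel spaces $\mathcal S$ and $\mathcal X$. Logarithms are natural. A code of rate $R$ and blocklength $n$ produces
$$W=f_n(X^n,\Omega)\in\{1,\dots,\lceil e^{nR}\rceil\},$$
where the seed $\Omega$ is independent of the source and known to the decoder.

A *task* $\tau$ of length $k$ has an action set $\mathcal A$, a measurable loss $\ell(s^k,x^k,a)\in[0,1]$, and a target $D_\tau$. Either $\mathcal A$ is finite, or $\mathcal A=[0,1]$ and $\ell=(\varphi(s^k,x^k)-a)^2$ for some $[0,1]$-valued $\varphi$. The task may be posed at any ordered $k$-tuple of distinct positions. The decoder is told the task and the positions, and acts optimally on $(W,\Omega)$. Its expected loss is the *risk*.

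Let $\mathcal T$ be any family of tasks. A rate $R$ is achievable if there are codes of rate $R$ and numbers $\delta_n\to0$ such that every $\tau\in\mathcal T$ of length at most $n$ has risk at most $D_\tau+\delta_n$ at all positions. The *task-independent rate* $R(\mathcal T)$ is the infimum of the achievable rates, and is $\infty$ if there are none.

Write $\mathsf{mmse}(\varphi|V)$ and $\mathsf{err}(\varphi|V)$ for the least mean-squared error and the least error probability in estimating $\varphi(S^k)$ from $V$. For an *efficiency* $\eta\in(0,1]$, we single out two rates:

- $R_{\rm reg}(\eta)$ is the rate for all $k$ and all $\varphi:\mathcal S^k\to[0,1]$, with squared loss and target $\mathsf{mmse}(\varphi|X^k)/\eta$.
- $R_{\rm cls}(\eta)$ is the rate for all $k$ and all finite-valued $\varphi$ on $\mathcal S^k$, with zero-one loss and target $\mathsf{err}(\varphi|X^k)/\eta$.

In both, the decoder competes on every task with an observer who holds the uncompressed data.

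## III. Characterization of the Task-Independent Rate

### A. General Families of Tasks

A *test channel* is a random variable $U$ with $S\leftrightarrow X\leftrightarrow U$. Only the posterior $P_{X|U}$ matters for rates and risks. We therefore identify a test channel with the law $\theta$ of this posterior, a probability measure on $\mathcal P(\mathcal X)$ with mean $P_X$. Let $r_\tau(\theta)$ be the risk of $\tau$ when the decoder sees the outputs $U^k$ of $k$ independent uses of $\theta$.

Give $\mathcal X$ a compact metric topology that generates its $\sigma$-field. The set $\mathcal C$ of test channels is then convex and weakly compact, and $I(X;U)=\int D(u\|P_X)\,\theta(du)$ is affine and lower semicontinuous on it. Hence
$$\mathcal C_R=\{\theta\in\mathcal C: I(X;U)\le R\}$$
is compact and convex.

**Lemma 1.** *Let $g_1,\dots,g_d:\mathcal X^k\to[0,1]$ be measurable and let $h$ be continuous on $[0,1]^d$. Then $\mathbf E\,h(\mathbf E[g_1|U^k],\dots,\mathbf E[g_d|U^k])$ is continuous in $\theta$. Every $r_\tau$ is continuous.*

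*Proof:* If the $g_a$ are continuous, the expression is the integral against $\theta^{\otimes k}$ of a continuous function of $k$ posteriors. In general, approximate each $g_a$ in $L^1(P_X^k)$ by continuous functions. Conditional expectation contracts $L^1$ and $h$ is uniformly continuous, so the approximation is uniform in $\theta$.

For a finite-action task, put $g_a=\mathbf E[\ell(S^k,X^k,a)|X^k]$. The risk from any observation $V$ with $S^k\leftrightarrow X^k\leftrightarrow V$ is
$$\mathbf E\min_a\mathbf E[g_a|V].\tag{1}$$
For $V=U^k$ this has the stated form. A squared-error task is approximated, uniformly in $V$, by restricting its action to a grid. $\Box$

**Theorem 1.** *$R(\mathcal T)$ is the least $R$ for which there is a probability measure $\mu$ on $\mathcal C_R$ with*
$$\int r_\tau(\theta)\,\mu(d\theta)\le D_\tau\quad\text{for all }\tau\in\mathcal T.\tag{2}$$
*It is $\infty$ if there is no such $R$.*

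*Proof: Achievability.* We simulate a test channel by rejection sampling, as is standard [17]. Fix $\delta>0$, and put $L=e^{n(R+\delta)}$ and $M=\lceil e^{n(R+2\delta)}\rceil$. The seed contains $\theta\sim\mu$, then $M$ independent candidates $u^n\sim\theta^{\otimes n}$, and the encoder's coins. Let
$$\Lambda(x^n,u^n)=\prod_{i=1}^n\frac{du_i}{dP_X}(x_i).$$
The encoder accepts each candidate with probability $\min(1,\Lambda/L)$. It sends the first accepted index, or 1 if there is none.

Given $\theta$ and $x^n$, put $c=\int\min(\Lambda,L)\,d\theta^{\otimes n}\le1$. Some candidate is accepted with probability at least $1-e^{-cM/L}\ge c(1-e^{-M/L})$, and the first accepted candidate has density $\min(\Lambda,L)/c$. The joint law of $X^n$ and the selected candidate is thus within total variation
$$e^{-M/L}+\Pr\{\Lambda(X^n,U^n)>L\}$$
of the law given by $n$ independent uses of $\theta$, under which the probability is computed. This bound tends to zero by the law of large numbers, and so does its average over $\mu$. Losses lie in $[0,1]$, so that average serves as $\delta_n$ for all tasks and positions.

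*Converse.* Let $R$ be achievable. The set $\mathcal P(\mathcal C_R)$ is compact, and each constraint in (2) is closed by Lemma 1. It therefore suffices to meet finitely many constraints up to an error $3\epsilon$, for arbitrary $\epsilon>0$.

By (1) and $L^1$ approximation, we may replace these finitely many tasks by finite-action tasks whose $g_a$ depend only on a common finite quantization $Z_i$ of $X_i$. This changes the risk from every observation by at most $\epsilon$. Let $p$ be the law of $Z_i$.

We extract a test channel from the code by drawing replicas from the decoder's posterior, a device familiar from spin-glass theory. Given $(W,\Omega)$, draw $N$ copies $Z^n(1),\dots,Z^n(N)$ from the conditional law of $Z^n$, independently of each other and of the source. Put
$$U_i=(Z_i(1),\dots,Z_i(N)).$$
The alphabet of $U_i$ does not depend on $n$. Let $T$ be the joint type of $(Z^n,U^n)$.

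First we bound the risks. Pose a task at positions $\mathbf i=(i_1,\dots,i_k)$, and set
$$m_a=\mathbf E[g_a(Z_{\mathbf i})|W,\Omega],\qquad \hat m_a=\frac1N\sum_{j=1}^Ng_a(Z_{\mathbf i}(j)).$$
Let $\psi_\tau(U_{\mathbf i})$ be the first action that minimizes $\hat m_a$. The function $\psi_\tau$ depends on neither the code nor the positions. The replicas are conditionally independent of $Z^n$, so the expected loss of this rule is
$$\mathbf E\,m_{\psi_\tau}\le\mathbf E\min_am_a+2\,\mathbf E\max_a|\hat m_a-m_a|\le\mathbf E\min_am_a+\sqrt{|\mathcal A|/N}.$$
Fix $N$ so that the last term is at most $\epsilon$ for each task.

Let $L_\tau(t)$ be the expected loss of $\psi_\tau$ on $k$ independent pairs with law $t$. It is a polynomial in $t$. Sampling $k$ positions with and without replacement differ by at most $k^2/n$ in total variation. Averaging over $\mathbf i$ therefore gives
$$\mathbf E\,L_\tau(T)\le D_\tau+2\epsilon+\delta_n+k^2/n.\tag{3}$$

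Next we bound the rate. Conditionally on $\Omega$,
$$P(z^n,u^n)=\sum_wP(z^n,w)P(u^n|w)\le p^n(z^n)\sum_wP(u^n|w).$$
For fixed $u^n$, the sequences $z^n$ giving joint type $t$ have $p^n$-probability at most $e^{-nD(t\|p\otimes t_U)}\le e^{-nI(t)}$, where $I(t)$ is the mutual information of $t$. Summing over $u^n$ and $w$,
$$\Pr\{T=t\}\le\lceil e^{nR}\rceil e^{-nI(t)}.\tag{4}$$

There are polynomially many types, and the $Z$-marginal of $T$ tends to $p$ in probability. By (4), any limit point of the laws of $T$ is carried by $\{t:t_Z=p,\ I(t)\le R\}$. Each such $t$ defines a test channel $X\to Z\to U$ in $\mathcal C_R$ whose risk for the original task is at most $L_\tau(t)+\epsilon$. Passing to the limit in (3) gives the required $\mu$.

Finally, the sets of measures on $\mathcal C_R$ satisfying (2) are compact and nested in $R$, so the least $R$ is attained. $\Box$

For tasks of length one, $r_\tau$ is affine, so $\mu$ can be replaced by its mean. With one semantic and one appearance task, Theorem 1 then returns the SORDF of [2].

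For longer tasks the mixture is needed. Let $S=X$ be a pair of independent fair bits. Require that, at any $k$ positions, the decoder can recover all the first bits with probability at least $1/2$, and likewise all the second bits. Sending one randomly chosen component for the whole block costs $\log2$. A single test channel has success probabilities of the form $c^k$, so it must reveal both components and costs $2\log2$.

### B. All Regression Tasks

For bounded $F:\mathcal S\to\mathbb R^d$, let $R_F(D)=\min\{I(X;U):\mathsf{mmse}(F|U)\le D\}$. This is the SORDF for the semantic distortion $\|F(s)-\hat s\|^2$ with no appearance constraint.

**Theorem 2.** *$R_{\rm reg}(\eta)$ is the minimum of $I(X;U)$ over test channels satisfying*
$$\eta\,\mathsf{mmse}(\varphi|U)\le\mathsf{mmse}(\varphi|X)\quad\text{for all }\varphi\in L^2(P_S).\tag{5}$$
*Every such channel satisfies $\eta\,\mathsf{mmse}(\varphi|U^k)\le\mathsf{mmse}(\varphi|X^k)$ for all $k$ and all $\varphi\in L^2(P_S^k)$. Moreover,*
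$$R_{\rm reg}(\eta)=\sup_{d,\,F}R_F\big(\mathsf{mmse}(F|X)/\eta\big).\tag{6}$$

*Proof:* If $\mu$ satisfies (2), its mean lies in $\mathcal C_R$ and satisfies (5) for $[0,1]$-valued $\varphi$. Scaling and density extend this to $L^2$.

Conversely, suppose (5) holds. Define operators on $L^2(P_S)$ by
$$A\varphi=\mathbf E[\mathbf E[\varphi|X]|S],\qquad B\varphi=\mathbf E[\mathbf E[\varphi|U]|S].$$
Jensen's inequality gives $0\preceq B\preceq A\preceq\mathrm I$, and (5) reads $\eta(\mathrm I-B)\preceq\mathrm I-A$. Hence
$$\begin{aligned}\eta(\mathrm I-B^{\otimes k})&=\sum_{j=1}^kB^{\otimes(j-1)}\otimes\eta(\mathrm I-B)\otimes\mathrm I^{\otimes(k-j)}\\&\preceq\sum_{j=1}^kA^{\otimes(j-1)}\otimes(\mathrm I-A)\otimes\mathrm I^{\otimes(k-j)}=\mathrm I-A^{\otimes k}.\end{aligned}\tag{7}$$
This is the $k$-letter inequality, and Theorem 1 now gives the formula for $R_{\rm reg}$.

In (6), summing (5) over the coordinates of $F$ proves "$\ge$". For the other direction, let $R<R_{\rm reg}(\eta)$. By compactness, the constraints for finitely many bounded $\varphi_1,\dots,\varphi_d$ are already infeasible on $\mathcal C_R$. The image of $\mathcal C_R$ under
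$$\theta\mapsto\big(\eta\,\mathsf{mmse}(\varphi_j|U)-\mathsf{mmse}(\varphi_j|X)\big)_{j\le d}$$
is compact and convex, and it misses the nonpositive orthant. A strictly separating hyperplane has weights $w_j\ge0$. Then $F=(\sqrt{w_j}\varphi_j)_j$ satisfies
$$\eta\,\mathsf{mmse}(F|U)>\mathsf{mmse}(F|X)\quad\text{for all }\theta\in\mathcal C_R.\tag{8}$$
So the supremum in (6) is at least $R$. $\Box$

By (6), serving all functions of the whole sequence costs only as much as the most demanding vector-valued features of a single letter.

**Proposition 1.**

1. *$R_{\rm reg}(\eta)=0$ if and only if $\eta\le1-\rho^2$, where $\rho$ is the maximal correlation of $S$ and $X$.*
2. *$R_{\rm reg}(\eta)$ is additive over independent sources.*
3. *$R_{\rm reg}(1/2)\le I(S;X)$.*
4. *For finite alphabets, $R_{\rm reg}(1)$ is the entropy of the minimal sufficient statistic $P_{S|X}(\cdot|X)$. For all small $\eta$, $R_{\rm reg}(\eta)$ is the entropy of the Gács–Körner common part of $S$ and $X$.*

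*Proof:* Part 1 is (5) with $U$ independent of $X$. For part 2, $I(X,X';U)\ge I(X;U)+I(X';U)$ for independent $X,X'$, and (7) holds with unequal factors. For part 3, draw $U$ from $P_{S|X}(\cdot|X)$, as in [18]; the estimate $\varphi(U)$ has error $2\,\mathsf{mmse}(\varphi|X)$.

In part 4, (5) with $\eta=1$ holds exactly when $U$ determines $P_{S|X}(\cdot|X)$. For every $\eta>0$, (5) forces $U$ to determine the common part $K$. The choice $U=K$ works for small $\eta$, because the finite-dimensional quadratic forms $\mathsf{mmse}(\cdot|K)$ and $\mathsf{mmse}(\cdot|X)$ have the same kernel. $\Box$

### C. All Classification Tasks

Long classification tasks can detect mean-squared error, in the following way.

**Lemma 2.** *Let $\xi(S^d)$ be real, with mean zero, variance $v>0$ and finite third absolute moment. Let $\varphi_m$ indicate whether the sum of $\xi$ over $m$ disjoint blocks is positive. For every test channel, including $U=X$,*
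$$\lim_{m\to\infty}\mathsf{err}(\varphi_m|U^{md})=\frac1\pi\arcsin\sqrt{\mathsf{mmse}(\xi|U^d)/v}.$$

*Proof:* Put $b=\mathsf{mmse}(\xi|U^d)$. If $b=0$, both sides vanish. Otherwise, let $M_m$ be the conditional mean of the sum, divided by $\sqrt m$. It converges in law to $M\sim\mathcal N(0,v-b)$.

Given the channel outputs, the summands are independent. Almost surely, their average conditional variance tends to $b$ and their average conditional third absolute moment stays bounded. By the Berry–Esseen theorem, the conditional error probability is $\Phi(-|M_m|/\sqrt b)+o(1)$, where $\Phi$ is the normal distribution function. Its mean tends to $\mathbf E\,\Phi(-|M|/\sqrt b)=\pi^{-1}\arcsin\sqrt{b/v}$. $\Box$

**Theorem 3.** *For $0<\eta\le1$,*
$$R_{\rm reg}(\eta^2)\le R_{\rm cls}(\eta)\le R_{\rm reg}(2\eta-\eta^2).$$
*Moreover, a test channel satisfying (5) with efficiency $1-\lambda$ satisfies, for every $k$ and every finite-valued $\varphi$,*
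$$(1-\sqrt\lambda)\,\mathsf{err}(\varphi|U^k)\le\mathsf{err}(\varphi|X^k).\tag{9}$$

*Proof:* Represent the classes by orthonormal vectors. Let $F$ be the true class and $G$ the Bayes guess from $X^k$. The decoder draws a guess $G'$ from the law of $G$ given $U^k$. Put $\tilde F=F-\mathbf E[F|U^k]$ and $\tilde G=G-\mathbf E[G|U^k]$. Then
$$\mathbf E\|F-G'\|^2=\mathbf E\|F-G\|^2+2\,\mathbf E\langle\tilde F,\tilde G\rangle,\qquad \mathbf E\|F-G'\|^2\ge\mathbf E\|\tilde F\|^2+\mathbf E\|\tilde G\|^2.$$

Since $\tilde G$ is a function of $(X^k,U^k)$, we may replace $\tilde F$ in the inner product by $\mathbf E[F|X^k]-\mathbf E[F|U^k]$. The mean square of this difference is $\mathsf{mmse}(F|U^k)-\mathsf{mmse}(F|X^k)$, which is at most $\lambda\,\mathbf E\|\tilde F\|^2$ by Theorem 2. Hence
$$2\,\mathbf E\langle\tilde F,\tilde G\rangle\le2\sqrt{\lambda\,\mathbf E\|\tilde F\|^2\,\mathbf E\|\tilde G\|^2}\le\sqrt\lambda\,\mathbf E\|F-G'\|^2.$$
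The mean squared distance between two class vectors is twice the probability that they differ, so (9) follows. Taking $\lambda=(1-\eta)^2$ gives the upper bound.

For the lower bound, let $R<R_{\rm reg}(\eta^2)$. Take $F$ from (8) at efficiency $\eta^2$, center it, and put $\xi=\sum_jF_j(S_j)$. Then $\mathsf{mmse}(\xi|U^d)=\mathsf{mmse}(F|U)$, and $\xi$ has positive variance. Convexity gives $\eta\arcsin y\ge\arcsin(\eta y)$ on $[0,1]$. By (8) and Lemma 2, every $\theta\in\mathcal C_R$ satisfies
$$\eta\lim_m\mathsf{err}(\varphi_m|U^{md})>\lim_m\mathsf{err}(\varphi_m|X^{md}).$$
By dominated convergence, every $\mu$ on $\mathcal C_R$ violates (2) for some $\varphi_m$. Theorem 1 gives $R_{\rm cls}(\eta)>R$. $\Box$

### D. The Role of Mutual Information

**Theorem 4.** *Suppose $I(S;X)<\infty$. For each $\lambda\in(0,1)$, some test channel $U_\lambda$ minimizes $\lambda I(X;U)-I(S;U)$. These channels satisfy*
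$$\int_0^1I(X;U_\lambda)\,d\lambda\le I(S;X),\qquad I(X;U_\lambda)\le\frac{I(S;X)}\lambda.\tag{10}$$
*For every $k$, observing $U_\lambda^k$ in place of $X^k$:*

*(a) multiplies the mmse of any square-integrable function of $S^k$ by at most $1/(1-\lambda)$;*

*(b) multiplies the error probability of any finite-valued function of $S^k$ by at most $1/(1-\sqrt\lambda)$;*

*(c) adds at most $\sqrt{(\lambda/2)\log|\mathcal A|}$ to the risk of any finite-action task whose loss depends only on the states and the action.*

*Consequently,*
$$\int_0^1R_{\rm reg}(\eta)\,d\eta\le I(S;X),\tag{11}$$
*and for $\eta<1$ we have $R_{\rm reg}(\eta)\le I(S;X)/(1-\eta)$ and $R_{\rm cls}(\eta)\le I(S;X)/(1-\eta)^2$.*

*Proof:* Since $I(S;U)=I(S;X)-I(S;X|U)$, we may minimize $\lambda I(X;U)+I(S;X|U)$ instead. Along refining finite quantizations $(\bar S,\bar X)$ that generate the $\sigma$-fields, $I(\bar S;\bar X|U)$ increases to $I(S;X|U)$. Each quantized term is continuous in $\theta$ by Lemma 1. The objective is thus lower semicontinuous on the compact set $\mathcal C$, and it attains a minimum $\Gamma(\lambda)$.

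Comparison with constant $U$ gives $0\le\Gamma\le I(S;X)$, which implies the second bound in (10). The function $\Gamma$ is concave, and $I(X;U_\lambda)$ is a supergradient of it at $\lambda$. The integral in (10) therefore equals $\Gamma(1-)-\Gamma(0+)\le I(S;X)$.

Write $U=U_\lambda$. If $S\leftrightarrow(X,U)\leftrightarrow V$, then $(U,V)$ is another test channel. Optimality of $U$ and the chain rule give
$$I(S;V|U)\le\lambda\,I(X;V|U).\tag{12}$$

For bounded $\varphi$, put $Y=\mathbf E[\varphi|X]-\mathbf E[\varphi|U]$. For small $t$, generate $V\in\{-1,1\}$ with $\mathbf E[V|X,U]=tY$. Given $U$, this bit is fair, so
$$I(X;V|U)=\tfrac{t^2}2\mathbf EY^2+O(t^4),\qquad I(S;V|U)=\tfrac{t^2}2\mathbf E\big(\mathbf E[Y|S,U]\big)^2+O(t^4).$$
Letting $t\to0$ in (12) gives $\mathbf E(\mathbf E[Y|S,U])^2\le\lambda\,\mathbf EY^2$. Therefore
$$\mathbf EY^2=\mathbf E\big[\mathbf E[Y|S,U]\,(\varphi-\mathbf E[\varphi|U])\big]\le\sqrt{\lambda\,\mathbf EY^2\,\mathsf{mmse}(\varphi|U)}.$$
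Since $\mathbf EY^2=\mathsf{mmse}(\varphi|U)-\mathsf{mmse}(\varphi|X)$, condition (5) holds with efficiency $1-\lambda$, first for bounded $\varphi$ and then by density. Theorems 2 and 3 now give (a) and (b), and together with (10) they give the stated consequences.

For (c), let $V$ be the Bayes action from $X^k$, and put $V_i=(V,X^{i-1},(U_j)_{j\ne i})$. Then $S_i\leftrightarrow(X_i,U_i)\leftrightarrow V_i$. The chain rule, data processing and (12) give
$$I(S^k;V|U^k)\le\sum_iI(S_i;V_i|U_i)\le\lambda\sum_iI(X_i;V_i|U_i)=\lambda I(X^k;V|U^k)\le\lambda\log|\mathcal A|.$$
The decoder draws its action $V'$ from the law of $V$ given $U^k$. By Pinsker's inequality, $(S^k,V')$ is within total variation $\sqrt{(\lambda/2)\log|\mathcal A|}$ of $(S^k,V)$. $\Box$

Theorem 4 also applies to a single object, such as a whole image, with no independence among its parts. By [19], a channel whose mutual information is $I$ bits can be simulated exactly with a shared seed and a prefix code of expected length at most $I+\log_2(I+1)+5$ bits. Such a code attains (a)–(c) with no additive error.

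## IV. Case Study: Jointly Gaussian Model

Let $(S,X)$ be jointly Gaussian vectors with nonsingular joint covariance. In canonical coordinates they consist of independent standard pairs $(S^{(j)},X^{(j)})$ with correlations $\rho_j\in[0,1)$. If the dimensions differ, pad the shorter vector with independent coordinates. Neither the lower bounds nor the test channels below use these. Put $\mathsf{snr}_j=\rho_j^2/(1-\rho_j^2)$.

For a test channel, let $q_j$ be the variance of $\mathbf E[X^{(j)}|U]$. The Gaussian rate-distortion bound and the Markov chain give
$$I(X;U)\ge\sum_j\tfrac12\log\frac1{1-q_j},\qquad\mathsf{mmse}(S^{(j)}|U)=1-\rho_j^2q_j.\tag{13}$$
Independent Gaussian channels on the coordinates attain equality, for any prescribed $q_j\in[0,1)$.

### A. Regression

**Proposition 2.** *For $0<\eta<1$,*
$$R_{\rm reg}(\eta)=\sum_j\frac12\left(\log\frac{\eta\,\mathsf{snr}_j}{1-\eta}\right)^+,$$
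*and (11) holds with equality.*

*Proof:* For $\varphi=S^{(j)}$ with $\rho_j>0$, condition (5) reads $1-q_j\le(1-\eta)/(\eta\,\mathsf{snr}_j)$. With (13), this gives the lower bound.

Now take Gaussian channels with the least permitted $q_j$. On coordinate $j$, the Hermite polynomial of degree $m$ is an eigenfunction of $A$ and $B$, with eigenvalues $a^m$ and $b^m$, where $a=\rho_j^2$ and $b=\rho_j^2q_j$. We have $b\le a$ and $\eta(1-b)\le1-a$, so $\eta(1-b^m)\le1-a^m$. Thus (5) holds for each coordinate, and (7) extends it to the vector.

Finally, $\int_0^1(\log\frac{\eta s}{1-\eta})^+d\eta=\log(1+s)$. The area is therefore $\sum_j\frac12\log(1+\mathsf{snr}_j)=I(S;X)$. $\Box$

These channels are the Gaussian bottleneck solutions of [20]. Among all sources with a given finite $I(S;X)$, Gaussian sources thus have the largest average rate. The pointwise bound $I(S;X)/(1-\eta)$ also has the right order as $\eta\to1$: a scalar source with $\mathsf{snr}=e(1-\eta)/\eta$ has $R_{\rm reg}(\eta)/I(S;X)\ge\eta/(e(1-\eta))$.

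### B. Classification

**Proposition 3.** *Write $\rho_j=\cos\alpha_j$ with $0<\alpha_j\le\pi/2$. For every $\kappa>1$,*
$$R_{\rm cls}(1/\kappa)\ge\sum_{j:\ \kappa\alpha_j<\pi/2}\frac12\log\frac{\cos^2\alpha_j}{\cos^2\alpha_j-\cos^2\kappa\alpha_j}.$$
*Equality holds when $\kappa$ is an integer.*

*Proof:* Let $\mu$ on $\mathcal C_R$ satisfy (2). For $\rho_j>0$, define $\beta_j(\theta)\in(\alpha_j,\pi/2]$ by $\cos^2\beta_j=\rho_j^2q_j$. Lemma 2 with $\xi=S^{(j)}$ gives $\int\beta_j\,d\mu\le\kappa\alpha_j$. By (13),
$$R\ge\sum_{j:\ \rho_j>0}\frac12\log\frac{\cos^2\alpha_j}{\sin(\beta_j-\alpha_j)\sin(\beta_j+\alpha_j)}.$$
Each term is convex and decreasing in $\beta_j$ and vanishes at $\pi/2$. Jensen's inequality gives the lower bound.

For integer $\kappa$, use Gaussian channels with standard outputs and $\beta_j=\min(\kappa\alpha_j,\pi/2)$. We adapt the rotation argument of Kindler and O'Donnell [21]. For each $j$, choose $\kappa+1$ points on the unit sphere of $\mathbb R^3$, with consecutive angles $\alpha_j$ and angle $\beta_j$ between the ends. To do so, walk from the pole along a meridian; if the equator comes within one step, step onto it and continue along it.

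Project independent Gaussian vectors onto these points, one vector for each coordinate and letter. This gives $Z_0,\dots,Z_\kappa$, where consecutive terms have the law of $(S^k,X^k)$ in either order, and $(Z_0,Z_\kappa)$ has the law of $(S^k,U^k)$.

Label the even terms by $\varphi$ and the odd terms by its Bayes guess from $X^k$. Consecutive labels differ with probability $\mathsf{err}(\varphi|X^k)$. The last label is a function of $Z_\kappa$, and by the union bound it differs from $\varphi(Z_0)$ with probability at most $\kappa\,\mathsf{err}(\varphi|X^k)$. $\Box$

For a scalar source and integer $\kappa\ge2$, the two propositions give $R_{\rm cls}(1/\kappa)-R_{\rm reg}(1/\kappa^2)\to0$ as $\rho\to1$. So the lower bound of Theorem 3 is asymptotically attained.

### C. Additive Regret

Give each regression task on the states the target $\mathsf{mmse}(\varphi|X^k)+\epsilon\operatorname{Var}\varphi$. Let $\epsilon(R)$ be the least $\epsilon$ for which this family has task-independent rate at most $R$. Under this criterion, long tasks can cost more than short ones.

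**Proposition 4.** *For a scalar Gaussian source with correlation $\rho\in[0,1)$,*
$$\epsilon(R)=\max_{k\ge1}\ \rho^{2k}\left[1-(1-e^{-2R})^k\right].$$

*Proof:* Put $q=1-e^{-2R}$. By scaling and density, (2) extends to square-integrable $\varphi$. The product $S_1\cdots S_k$ has variance 1 and uncompressed mmse $1-\rho^{2k}$. By (13), its mmse is at least $1-(\rho^2q)^k$ for every $\theta\in\mathcal C_R$. This gives the lower bound.

For the Gaussian test channel, products of Hermite polynomials diagonalize both $A^{\otimes n}$ and $B^{\otimes n}$. In total degree $k$ the eigenvalues differ by $\rho^{2k}(1-q^k)$, which gives the upper bound. $\Box$

For $\rho>0$, the $k$th term divided by the first is $\rho^{2(k-1)}(1+q+\dots+q^{k-1})$. If $\rho^2\le1/2$, this is at most $k2^{1-k}\le1$. Then $\epsilon(R)=\rho^2e^{-2R}$, the excess distortion that [2, Prop. 3] gives for estimating $S$ alone. If $\rho^2>1/2$, the second term exceeds the first at high rates. Under additive regret, task independence is therefore free at every rate exactly when the signal-to-noise ratio is at most 0 dB.

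## V. Case Study: Binary State

Consider the classification source of [2]. The state $S$ is uniform on $\{-1,1\}$, and $X\sim\mathcal N(aS,\sigma^2)$ given $S$, with $a,\sigma>0$. Put
$$Y=\mathbf E[S|X]=\tanh(aX/\sigma^2),\qquad t=\mathbf EY^2.$$
Let $R_Y(D)$ and $D_Y(R)$ be the ordinary squared-error rate-distortion and distortion-rate functions of $Y$.

**Proposition 5.** *For this source,*
$$R_{\rm reg}(\eta)=R_Y\!\left(\frac{(1-t)(1-\eta)}\eta\right),\qquad\epsilon(R)=\max_{k\ge1}\left[t^k-(t-D_Y(R))^k\right].$$

*Proof:* Every function of $S$ is affine, and $\mathsf{mmse}(S|U)=1-t+\mathsf{mmse}(Y|U)$. So (5) is a single constraint on $\mathsf{mmse}(Y|U)$. By data processing, the least rate that meets it is given by $R_Y$.

The parities of the state letters form a common eigenbasis of $A^{\otimes n}$ and $B^{\otimes n}$. A parity of $k$ letters has eigenvalues $t^k$ and $(t-\mathsf{mmse}(Y|U))^k$. A channel attaining $D_Y(R)$ maximizes the second eigenvalue over $\mathcal C_R$ for all $k$ at once, and Theorem 1 gives the formula. $\Box$

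For the single task of recovering each label, one bit per letter attains the Bayes error [2, Prop. 5]. No finite rate does so for all classification tasks. Indeed $Y$ has a continuous law, so Proposition 5 and Theorem 3 give $R_{\rm cls}(\eta)\to\infty$ as $\eta\to1$.

Binary observations give two further consequences. First, suppose $X$ is $S$ flipped with probability $\delta\in(0,1/2)$. Then $R_{\rm reg}$ vanishes up to efficiency $1-(1-2\delta)^2$, while $R_{\rm cls}$ is positive beyond $2\delta$. Varying $\delta$ shows that the argument $2\eta-\eta^2$ in Theorem 3 cannot be decreased.

Second, suppose $X=S$, and let the task be the parity of $k$ arbitrary positions, with $k$ fixed. Under a test channel the success probability is $\frac12+\frac12(1-2\,\mathsf{err}(S|U))^k$. Let $R=\log2-h(\delta)$, where $h$ is the binary entropy and $0<\delta<1/2$. By Theorem 1 and Fano's inequality, the best limiting success probability at rate $R$ is $\frac12+\frac12(1-2\delta)^k$. This is the exact value for the random access problem of [10], [11] in the case of parities, classical codes, uniform inputs and fixed $k$.

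## VI. Conclusion

For a memoryless state-observation source, semantic rates can be defined and characterized without choosing a task. With a shared seed and bounded losses, mixtures of memoryless test channels are optimal for tasks of every length. The rate for all regression tasks is a single-letter curve whose area is at most $I(S;X)$.

Two matters are not settled here. For general sources we have only the mixture formula and single-letter bounds for $R_{\rm cls}$. We have also assumed that the source law is known, and have not addressed learning a channel that satisfies (5) from samples.

## Appendix: Removing the Shared Seed

**Proposition 6.** *Let $\mathcal S$ and $\mathcal X$ be finite, let $X$ be nonconstant, and let the maximal correlation be $\rho<1$. Suppose that all losses in $\mathcal T$ depend only on the states and the action, and that the finite action sets have bounded size. Then deterministic encoders achieve the same $R(\mathcal T)$. In particular, this holds for $R_{\rm reg}$.*

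*Proof:* We extend Newman's sampling argument [22]. Start with seeded codes of an achievable rate. At large blocklength $n$, restrict regression actions to a grid of mesh $1/n$, and repeat actions so that every task has $n+1$ of them. A task at given positions is then a tuple of functions $g_a=\mathbf E[\ell|X^n]$. By (1), the risk of any code is 1-Lipschitz in the norm $\sum_a\|g_a\|_{L^1}$.

Expand $g_a$ in a product orthonormal basis whose one-letter factors include the constant function. Conditional expectation contracts the part of degree $j$ by a factor $\rho^j$, so the part of degree at least $K=\lceil\log^2n\rceil$ has norm at most $\rho^K$. The remaining part lies in the unit ball of a space of dimension at most $(n|\mathcal X|)^K$. The tuples therefore contain an $O(1/n)$-net whose cardinality has logarithm $e^{O(\log^3n)}$.

Draw $J=\lceil e^{\sqrt n}\rceil$ independent seeds. By Hoeffding's inequality and a union bound, we can fix them so that, for every task in the net, the average risk of the $J$ codes is within $1/n$ of the original risk. Fix the corresponding Bayes decoders.

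Next assign to each $x^n$ an independent uniform index $j(x^n)\le J$. The encoder sends this index and the message of that code. For a task in the net, the expected loss with the fixed decoders is a sum over $x^n$ of independent terms lying in $[0,P(x^n)]$, and its mean is the average risk above. With $p_{\max}=\max_xP_X(x)<1$, Hoeffding's inequality bounds the probability of a deviation larger than $1/n$ by $2\exp(-2n^{-2}p_{\max}^{-n})$.

Some assignment therefore works for the whole net, and hence for all tasks, with extra risk $O(1/n)$. The extra rate is $O(n^{-1/2})$. $\Box$

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] J. Liu, W. Zhang, and H. V. Poor, "A rate-distortion framework for characterizing semantic information," arXiv:2105.04278, 2021.

[3] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

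[4] H. S. Witsenhausen, "Indirect rate distortion problems," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[5] M. Soltanalian, "Why finite intelligence works in an infinite world: A mathematical theory," arXiv:2611.18538, 2026.

[6] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[7] Y. Dubois, B. Bloem-Reddy, K. Ullrich, and C. J. Maddison, "Lossy compression for lossless prediction," arXiv:2106.10800, 2021.

[8] A. Painsky and G. W. Wornell, "Bregman divergence bounds and universality properties of the logarithmic loss," arXiv:1810.07014, 2018.

[9] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[10] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," in *Proc. FOCS*, 2008.

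[11] J. F. Doriguello and A. Montanaro, "Quantum random access codes for Boolean functions," arXiv:2011.06535, 2020.

[12] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[13] T. Wu and I. Fischer, "Phase transitions for the information bottleneck in representation learning," arXiv:2001.01878, 2020.

[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[15] L. Yu, H. Li, and C. W. Chen, "Generalized common informations: Measuring commonness by the conditional maximal correlation," arXiv:1610.09289, 2016.

[16] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, 2006.

[17] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

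[18] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[19] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[20] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[21] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," in *Proc. IEEE Conf. Comput. Complexity*, 2012.

[22] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.
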